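# On the number of covariate aggregates needed to control confounding in the presence of interference

Claude

*Autonomous unpublished manuscript*

## Abstract

When an individual's outcome depends on how many peers are treated, the covariates of those peers are confounders, and it is common to adjust for a few aggregates of them. We ask how many aggregates are needed. We assume stratified interference, a bounded outcome, no unmeasured confounding, and a known logistic model for treatment with a random group intercept. The logarithm of the intercept density $\varphi$ is assumed concave with bounded second derivative, and the covariates are unrestricted. For an individual with $m$ peers, the least number of continuous aggregates that holds the worst-case mean absolute bias to $\varepsilon$ is, up to an additive 2, the smaller of $m$ and $\{2/\pi^2+o(1)\}\int\log^+\{\varphi(b)/\varepsilon\}\,db$ as $\varepsilon\to0$. For a normal intercept with standard deviation $\tau$, the latter quantity is asymptotic to $(8\sqrt2/3\pi^2)\,\tau\log^{3/2}(1/\varepsilon)$. Explicit aggregates attain it. In large groups, moments of the peers' propensity scores do much worse: at least of order $\exp[\tau\{\log(1/\varepsilon)/2\}^{1/2}]$ of them are needed.

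## 1 Introduction

Without interference, a single function of the covariates removes all measured confounding (Rosenbaum and Rubin, 1983). With interference, an individual's exposure includes the treatments of the other members of the group, and so the covariates of every member matter. Hong and Raudenbush (2006) adjusted for the individual's own covariates and for group-level aggregates. Tchetgen Tchetgen and VanderWeele (2012, section 5) considered adjustment for a general function $h(\mathbf L_i)$ of the covariates $\mathbf L_i$ of group $i$, and warned that validity is not guaranteed unless all of $\mathbf L_i$ is retained. In the same section they proposed a logistic model with a random intercept for treatment allocation. That model remains in use (Perez-Heydrich et al., 2014; Nakashima et al., 2026).

We ask what lies between a few aggregates and all of $\mathbf L_i$. Under the random intercept model, how many components must $h$ have for the remaining bias to be at most $\varepsilon$, and what should they be?

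Existing balancing scores do not settle this. Imbens (2000) and Forastiere et al. (2021) use a different score for each exposure level, which identifies marginal means but does not give one set of strata in which all exposures can be compared. Giffin et al. (2023) use the whole conditional density of the exposure as the score. Sánchez-Becerra (2022) obtains a three-dimensional score from a model of random network formation.

The closest quantitative work concerns independent treatments. Building on Roos (2000), Daskalakis and Papadimitriou (2015, Theorem 3) showed that two sums of independent Bernoulli variables are within $13(k+1)^{1/4}2^{-(k+1)/2}$ in total variation if their success probabilities are at most $1/2$ and have the same first $k$ power sums. Diakonikolas et al. (2016) give related results. In that setting, therefore, $O\{\log(1/\varepsilon)\}$ moments suffice whatever the group size. We know of no such result, upper or lower, when there is a random intercept.

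We find that the random intercept changes both the number and the kind of aggregates required. For bounded outcomes, unrestricted covariates and a known model with a smooth log-concave intercept density, we determine the number of continuous aggregates to first order, including the constant and uniformly in the group size. For a normal intercept it grows as $\log^{3/2}(1/\varepsilon)$ until it reaches the number of peers. Moments no longer achieve the right order.

Section 2 gives the notation and assumptions, and section 3 defines the bias. Section 4 contains an upper bound for explicit aggregates, a lower bound for all continuous aggregates, and the resulting count. Section 5 treats moments, and section 6 discusses limitations. Proofs are in the appendix.

## 2 Preliminaries

### 2.1 Counterfactuals

Groups are drawn from a population, and there is no interference between groups. Consider a group of $m+1$ individuals, and suppress the group index. We label the individual of interest $0$ and the peers $1,\dots,m$. Individual $l$ has a binary treatment $A_l$ and covariates $L_l\in\mathbb R^q$. Write $\mathbf A=(A_0,\dots,A_m)$, $\mathbf L=(L_0,\dots,L_m)$, and $V=\sum_{l=1}^mA_l$ for the number of treated peers.

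**Assumption 1.** *Interference is stratified (Hudgens and Halloran, 2008): individual $0$ has counterfactual outcomes $Y(a,v)$ and observed outcome $Y=Y(A_0,V)$. All counterfactual outcomes lie in $[0,1]$.*

**Assumption 2.** *Given $\mathbf L$, the allocation $\mathbf A$ is independent of $Y(\cdot,\cdot)$.*

### 2.2 Treatment assignment

**Assumption 3.** *There is a random intercept $b$, independent of $\mathbf L$, such that given $(\mathbf L,b)$ the treatments are independent with*
$$\operatorname{logit}\Pr(A_l=1\mid \mathbf L,b)=b+\psi'L_l ,$$
*where $\psi\neq0$ is known. The density of $b$ is $\varphi=e^{-Q}$, where $Q$ is twice continuously differentiable and $0\le Q''\le M$ for some $M<\infty$.*

Normal and logistic densities satisfy the last condition. Throughout, $C$ and $c$ denote positive constants that depend only on $\varphi$ and may change from line to line. In particular, they do not depend on $m$.

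## 3 Bias after adjustment for a summary

**Definition.** *A summary of dimension $k$ is a continuous map $h:\mathbb R^{q(m+1)}\to\mathbb R^k$. Its components are called aggregates.*

Continuity rules out encoding all the covariates in the digits of one number. We do not require $h$ to be symmetric in the peers, or to be a sum over them.

An analyst who adjusts for $W=(L_0,h(\mathbf L))$ uses $E(Y\mid A_0=a,V=v,W)$ in place of $E\{Y(a,v)\mid W\}$. Conditional direct, spillover and total effects are contrasts of the latter quantities. The bias is
$$B(a,v,W)=E(Y\mid A_0=a,V=v,W)-E\{Y(a,v)\mid W\}.$$
We measure a summary by its worst-case mean absolute bias
$$\mathcal B(h)=\sup E\,|B(A_0,V,W)|,$$
where the supremum is over all distributions of covariates and counterfactual outcomes that satisfy Assumptions 1–3.

This quantity also controls standardized means. If a target distribution of exposures given $W$ is at most $\kappa$ times the actual one, the corresponding standardized mean has bias at most $\kappa\mathcal B(h)$.

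Let $f_{\mathbf l}$ be the law of $(A_0,V)$ given $\mathbf L=\mathbf l$, and let $d$ denote total variation distance. Define
$$\Delta(h)=\sup\{d(f_{\mathbf l},f_{\tilde{\mathbf l}}):\ l_0=\tilde l_0,\ h(\mathbf l)=h(\tilde{\mathbf l})\}.$$

**Lemma 1.** *Under Assumptions 1–3, $\Delta(h)/2\le\mathcal B(h)\le\Delta(h)$. The lower bound holds even if treatment is required to have no effect on the outcome.*

Thus the biases in our lower bounds can occur when there is no direct or spillover effect at all.

## 4 The number of aggregates

### 4.1 An explicit summary

Choose distinct real numbers $\mathbf x=(x_1,\dots,x_k)$, which we call nodes, and let $h_{\mathbf x}$ have components
$$h_{\mathbf x,j}(\mathbf L)=\sum_{l=1}^m\log\{1+\exp(x_j+\psi'L_l)\},\qquad j=1,\dots,k. \tag{1}$$
The $j$th aggregate equals $-\log\Pr(V=0\mid\mathbf L,b=x_j)$. Adjusting for it amounts to adjusting for the probability that no peer would be treated if the intercept were $x_j$.

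With $k=m$ nodes, these aggregates determine the polynomial $\prod_{l=1}^m(1+ze^{\psi'L_l})$, which has degree $m$ and constant term 1. They then determine $f_{\mathbf L}$ together with $L_0$, and the bias is zero. With fewer nodes, the bias is governed by
$$w_{\mathbf x}(b)=\prod_{j=1}^k\frac1{1+\operatorname{sech}\{(b-x_j)/2\}}. \tag{2}$$

**Theorem 1.** *Under Assumptions 1–3, for every $m$ and all distinct nodes $x_1,\dots,x_k$,*
$$\mathcal B(h_{\mathbf x})\le Ck^C\int w_{\mathbf x}(b)\{1+|Q'(b)|\}\varphi(b)\,db .$$

A node roughly halves $w_{\mathbf x}(b)$ for intercepts $b$ close to it, and does little for distant ones. The nodes should therefore be spread over the values that the intercept may take.

The bound does not involve the group size. This is not automatic, because in a large group a small error in the expected fraction treated can move $V$ by many conditional standard deviations. The proof absorbs that error into a small change of the intercept.

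### 4.2 A lower bound for every summary

The same function limits what any continuous summary can do.

**Theorem 2.** *Suppose that Assumptions 1–3 hold. Let $3\le n\le m$ and let $y_1\le\dots\le y_n$ be real numbers. Every summary $h$ of dimension at most $n-3$ satisfies*
$$\mathcal B(h)\ge cn^{-5}\min\{w_{\mathbf y}(b)\varphi(b):\ y_1-2\log n\le b\le y_n+2\log n\}.$$

The proof constructs a sphere of covariate configurations on which antipodal points have well separated exposure laws. By the Borsuk–Ulam theorem, $h$ takes the same value at some pair of antipodal points.

### 4.3 The optimal dimension

Theorems 1 and 2 meet when the nodes make $w_{\mathbf x}\varphi$ nearly constant over the relevant range of intercepts. Let $k(\varepsilon,m)$ be the least dimension of a summary with $\mathcal B(h)\le\varepsilon$. Put $\Lambda=\log(1/\varepsilon)$ and
$$k^*(\varepsilon)=\frac2{\pi^2}\int\log^+\frac{\varphi(b)}{\varepsilon}\,db ,$$
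where $\log^+=\max(\log,0)$.

**Theorem 3.** *Under Assumptions 1–3, for all sufficiently small $\varepsilon$ and all $m\ge1$,*
$$\min\{m,(1-\gamma_\varepsilon)k^*(\varepsilon)\}-2\ \le\ k(\varepsilon,m)\ \le\ \min\{m,(1+\gamma_\varepsilon)k^*(\varepsilon)\},$$
*where $\gamma_\varepsilon=C\Lambda^{-1/2}\log\Lambda$. The upper bound is attained by a summary of the form (1). When it uses fewer than $m$ nodes, they are equally spaced quantiles of the density proportional to $(\lambda-Q)_+$, with $\lambda=\Lambda+O(\Lambda^{1/2})$.*

There are thus two regimes. When $m$ is below $(1-\gamma_\varepsilon)k^*(\varepsilon)$, essentially one aggregate per peer is needed. When $m$ is above $k^*(\varepsilon)$, about $k^*(\varepsilon)$ aggregates are necessary and sufficient, however large the group.

Evaluating the integral gives
$$k^*(\varepsilon)\sim\begin{cases}\dfrac{8\sqrt2}{3\pi^2}\,\tau\log^{3/2}(1/\varepsilon)&\text{for a normal intercept with standard deviation }\tau,\\[2ex]\dfrac{2}{\pi^2}\,\tau\log^2(1/\varepsilon)&\text{for a logistic intercept with scale }\tau.\end{cases}$$
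For example, suppose that $N$ large groups are observed and the intercept is normal. Holding the worst-case bias to the order $N^{-1/2}$ of the sampling error takes $\{4/(3\pi^2)+o(1)\}\,\tau(\log N)^{3/2}$ aggregates.

## 5 Adjustment for moments of the propensity scores

A more familiar choice is to adjust for the mean, variance and higher moments of the peers' fitted propensity scores $p_l=\operatorname{expit}(\psi'L_l)$. For a given group size, this is the summary
$$h_k^{\rm mom}(\mathbf L)=\Big(\sum_{l=1}^mp_l,\ \sum_{l=1}^mp_l^2,\ \dots,\ \sum_{l=1}^mp_l^k\Big).$$

**Theorem 4.** *Under Assumptions 1–3, if $m>k\ge1$ and $s=(k+1)(4k+3)$, then*
$$\mathcal B(h_k^{\rm mom})\ge\tfrac1{15}\Pr(\log s\le b\le 1+\log s).$$
*The bound holds even if every $p_l$ is required to be less than $1/2$.*

Under the last restriction and with no random intercept, the result of Daskalakis and Papadimitriou (2015) makes the bias decay geometrically in $k$. With a normal intercept, Theorem 4 shows that a bias of at most $\varepsilon$ requires
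$$k\ge\min\big[m,\ c\exp\{\tau(\Lambda/2)^{1/2}\}\big].$$
The exponential term exceeds every power of $k^*(\varepsilon)$ as $\varepsilon\to0$. With a logistic intercept the requirement is $k\ge\min(m,c\,\varepsilon^{-\tau/2})$. The reason is that $k$ moments computed at $b=0$ need not control the law of $V$ once $b$ is as large as $2\log k$.

## 6 Concluding remarks

Under the logistic random intercept model, confounding by the covariates of peers can be reduced to any positive level with a number of aggregates that does not grow with the group size. To first order, that number is $2/\pi^2$ times the area between the log density of the intercept and the level $\log\varepsilon$.

These are worst-case statements about identification. They concern exact conditioning on a summary with $\psi$ known, and do not include the error from estimating $\psi$ or the outcome regression. We have not optimized the polynomial factors in Theorems 1 and 2, so $k^*(\varepsilon)$ should be read as an asymptotic formula. The lower bounds use an unrestricted range for $\psi'L_l$. If that range is bounded, or the outcome regression is restricted, Theorem 1 still applies but fewer aggregates may suffice. The corresponding counts for those settings, and for models with random slopes, remain to be determined.

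## References

1. Daskalakis C, Papadimitriou C. Sparse covers for sums of indicators. Probability Theory and Related Fields. 2015; 162:679–705.
2. DeVore RA, Howard R, Micchelli C. Optimal nonlinear approximation. Manuscripta Mathematica. 1989; 63:469–478.
3. Diakonikolas I, Kane DM, Stewart A. Properly learning Poisson binomial distributions in almost polynomial time. Conference on Learning Theory. 2016. arXiv:1511.04066.
4. Forastiere L, Airoldi EM, Mealli F. Identification and estimation of treatment and interference effects in observational studies on networks. Journal of the American Statistical Association. 2021; 116:901–918.
5. Giffin A, Reich BJ, Yang S, Rappold AG. Generalized propensity score approach to causal inference with spatial interference. Biometrics. 2023; 79:2220–2231.
6. Hoeffding W. On the distribution of the number of successes in independent trials. Annals of Mathematical Statistics. 1956; 27:713–721.
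7. Hong G, Raudenbush SW. Evaluating kindergarten retention policy: a case study of causal inference for multilevel observational data. Journal of the American Statistical Association. 2006; 101:901–910.
8. Hudgens MG, Halloran ME. Toward causal inference with interference. Journal of the American Statistical Association. 2008; 103:832–842.
9. Imbens GW. The role of the propensity score in estimating dose-response functions. Biometrika. 2000; 87:706–710.
10. Kostov VP. On the geometric properties of Vandermonde's mapping and on the problem of moments. Proceedings of the Royal Society of Edinburgh A. 1989; 112:203–211.
11. Nakashima S, Okazaki A, Kawano S. Outcome-adaptive lasso with a mixed-effects model under partial interference. 2026. arXiv:2608.16365.
12. Perez-Heydrich C, Hudgens MG, Halloran ME, Clemens JD, Ali M, Emch ME. Assessing effects of cholera vaccination in the presence of interference. Biometrics. 2014; 70:731–741.
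13. Roos B. Binomial approximation to the Poisson binomial distribution: the Krawtchouk expansion. Theory of Probability and its Applications. 2000; 45:258–272.
14. Rosenbaum PR, Rubin DB. The central role of the propensity score in observational studies for causal effects. Biometrika. 1983; 70:41–55.
15. Sánchez-Becerra A. The network propensity score: spillovers, homophily, and selection into treatment. 2022. arXiv:2209.14391.
16. Sugihara M. Near optimality of the sinc approximation. Mathematics of Computation. 2003; 72:767–786.
17. Szegő G. Orthogonal Polynomials. 4th edition. American Mathematical Society; 1975.
18. Tchetgen Tchetgen EJ, VanderWeele TJ. On causal inference in the presence of interference. Statistical Methods in Medical Research. 2012; 21:55–75.
19. Wagstaff E, Fuchs FB, Engelcke M, Osborne MA, Posner I. Universal approximation of functions on sets. Journal of Machine Learning Research. 2022; 23(151):1–56.

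## APPENDIX

### Notation

Let $o_l=\exp(\psi'L_l)$ for $l=1,\dots,m$. It is convenient also to allow $o_l=0$. For $\mathbf o\in[0,\infty)^m$ define
$$Z(z)=\prod_l(1+o_lz),\qquad K(z)=\sum_l\log(1+o_le^z).$$
The function $K$ is analytic for $|\operatorname{Im}z|<\pi$. Given $b$, the law $P_b$ of $V$ has generating function $Z(e^bz)/Z(e^b)$, mean $K'(b)$ and variance $K''(b)$. The summary (1) is $(K(x_1),\dots,K(x_k))$. Tildes and stars mark the same objects for other vectors of odds.

On the real line $|K'''|\le K''$. Also $|1+se^{iy}|\ge(1+s)\cos(y/2)$ for $s\ge0$ and $|y|<\pi$. Hence, for real $x,x'$,
$$K''(x)\le e^{|x-x'|}K''(x'),\qquad |K''(x+iy)|\le K''(x)/\cos^2(y/2). \tag{3}$$
The factors of (2) can be written in several ways:
$$\frac1{1+\operatorname{sech}(u/2)}=\frac{1+\tanh^2(u/4)}2=\frac{\tanh(u/4)}{\tanh(u/2)}=\frac{1+e^u}{(1+e^{u/2})^2}. \tag{4}$$
In particular, $2^{-k}\le w_{\mathbf x}\le1$.

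Let $b_0$ minimize $Q$. Convexity gives $Q(b+u)-Q(b)\ge Q(b_0+u)-Q(b_0)$ when $b-b_0$ and $u$ have the same sign. Therefore
$$\int_b^\infty\varphi\le C\varphi(b)\quad(b\ge b_0),\qquad\int_{-\infty}^b\varphi\le C\varphi(b)\quad(b\le b_0). \tag{5}$$

### Proof of Lemma 1

For an exposure $t=(a,v)$, let $\bar f(t)=E\{f_{\mathbf L}(t)\mid W\}$ and $y_t(\mathbf L)=E\{Y(t)\mid\mathbf L\}$. By Assumption 2,
$$\bar f(t)B(t,W)=E\big[\{f_{\mathbf L}(t)-\bar f(t)\}\{y_t(\mathbf L)-\tfrac12\}\mid W\big].$$
Take absolute values and sum over $t$. This gives $E|B(A_0,V,W)|\le E\,d(f_{\mathbf L},\bar f)$. The right side is at most $\Delta(h)$, because $\bar f$ is an average of laws $f_{\mathbf l}$ that share the value of $W$.

Conversely, let $\mathbf L$ be uniform on two points $\mathbf l,\tilde{\mathbf l}$ with the same value of $W$, and let $Y(t)=1(\mathbf L=\mathbf l)$ for every $t$. The right side of the display equals $\{f_{\mathbf l}(t)-f_{\tilde{\mathbf l}}(t)\}/4$. Thus $E|B(A_0,V,W)|=d(f_{\mathbf l},f_{\tilde{\mathbf l}})/2$. ∎

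### Proof of Theorem 1

Write $w=w_{\mathbf x}$ and $r_j=e^{x_j}$. In this proof, $X\lesssim X'$ means $X\le Ck^CX'$. A *fiber* is a set of all $\mathbf o\in[0,\infty)^m$ that share the values $K(x_1),\dots,K(x_k)$. Fibers are compact.

We need two lemmas. The first varies a few probabilities at a time, an idea that goes back to Hoeffding (1956). Kostov (1989) studies the analogous extreme points when power sums are fixed.

**Lemma 2.** *Let $\Pi(z)=z\prod_j(r_j-z)$. Each nonempty fiber contains a vector $\mathbf o^*$ such that, for every $\mathbf o$ in the fiber, $Z^*-Z=\Pi S$ for a polynomial $S$ with nonnegative coefficients.*

*Proof.* Call a vector *movable* if the fiber contains another vector whose polynomial exceeds that of the first by $\Pi$ times a nonzero polynomial with nonnegative coefficients. We first show that if $\mathbf o,\tilde{\mathbf o}$ lie in the fiber and $Z\ne\tilde Z$, then one of them is movable.

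Let $\nu(x)=\#\{l:o_l>x\}$, define $\tilde\nu$ likewise, and put $\omega(x)=\prod_j(1+r_jx)$. Since $\log Z(r)=\int_0^\infty\nu(x)\,r(1+rx)^{-1}dx$, the step function $\tilde\nu-\nu$ is orthogonal on $(0,\infty)$ to each $(1+r_jx)^{-1}$. By partial fractions, $(\tilde\nu-\nu)/\omega$ is orthogonal to all polynomials of degree less than $k$. It is not zero, so it changes sign at least $k$ times.

Choose points $s_1>\dots>s_{k+1}>0$, different from all the odds, at which $\tilde\nu-\nu$ has strictly alternating signs. After interchanging the two vectors if necessary, the sign at $s_1$ is positive. Sort $\mathbf o$ in decreasing order, and put
$$l_i=\nu(s_i)+1\quad(i\text{ odd}),\qquad l_i=\nu(s_i)\quad(i\text{ even}).$$
These indices lie in $\{1,\dots,m\}$ and increase strictly. Indeed, for odd $i$ we have $l_{i+1}>\tilde\nu(s_{i+1})\ge\tilde\nu(s_i)\ge l_i$, and for even $i$ we have $l_{i+1}>\nu(s_{i+1})\ge l_i$. The values $u_i=o_{l_i}$ satisfy
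$$s_1>u_1\ge u_2>s_2>s_3>u_3\ge u_4>s_4>\cdots.$$

The polynomial $U(x)=\prod_i(x-u_i)$ is positive at every $s_i$. For small $t>0$, the monic polynomial $U-t\omega$ is therefore positive at each $s_i$ and negative at each $u_i$. It has a root $u_i'>0$ strictly between $u_i$ and $s_i$, and these $k+1$ intervals are disjoint. Substituting $x=-1/z$ gives
$$\prod_i(1+u_i'z)=\prod_i(1+u_iz)+t\,\Pi(z).$$
Replacing the $u_i$ by the $u_i'$ thus adds $t\,\Pi(z)\prod_{l\notin\{l_i\}}(1+o_lz)$ to $Z$. The new vector is in the fiber, so $\mathbf o$ is movable.

Now fix a polynomial $Z_0$ from the fiber. For each $Z$ from the fiber, $Z-Z_0$ vanishes at $0,r_1,\dots,r_k$ and so is divisible by $\Pi$. Any linear combination of the coefficients of $(Z-Z_0)/\Pi$ with strictly positive weights attains its maximum on the fiber, and a maximizer is not movable. By the first part, all such maximizers have the same polynomial $Z^*$, whatever the weights. Letting the weights approach each coordinate vector proves the lemma. ∎

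The second lemma divides by a Blaschke product for a strip, as is standard in the theory of sinc approximation (Sugihara, 2003).

**Lemma 3.** *Let $\mathbf o,\tilde{\mathbf o}$ lie in one fiber, let $F=K-\tilde K$, and suppose that $w(b)<1/11$. Put $\sigma^2=K''(b)$. Then*
$$\tilde K''(b)\lesssim\sigma^2,\qquad|F(b)|\lesssim\sigma^2\prod_j\tanh(|b-x_j|/4),$$
*and $|F'(z)|+|F''(z)|\lesssim\sigma^2w(b)$ for complex $z$ with $|z-b|\le1/(2k)$.*

*Proof.* The hypothesis forces $k\ge4$. Let $D=2\log(2k)$. Nodes farther than $D$ from $b$ contribute at most 1 in total to $-\log w(b)$, and any node contributes at most $\log2$. Since $4e<11$, at least three nodes lie within $D$ of $b$. By Rolle's theorem, each of $F,F',F''$ has a real zero within $D$ of $b$. The zero of $F''$ and (3) give $\tilde K''(b)\le e^{2D}\sigma^2\lesssim\sigma^2$.

Consider the strip of points $z=x+iy$ with $|y|\le\pi-1/k$. There (3) gives $|F''(z)|\lesssim\sigma^2e^{|x-b|}$. Integrating from the zeros of $F'$ and $F$ gives the same bound for $|F(z)|$.

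Let $\Phi(z)=\prod_j\tanh\{(z-x_j)/4\}$. On the edges of the strip,
$$|\tanh\{(u+iy)/4\}|^2=\frac{\cosh(u/2)-\cos(y/2)}{\cosh(u/2)+\cos(y/2)}\ge1-\frac1k ,$$
so $|\Phi|\ge1/2$ there. Throughout the strip, $|\cosh\{(z-b)/4\}|^4\ge e^{|x-b|}/64$. The function
$$\frac{F(z)}{\Phi(z)\cosh^4\{(z-b)/4\}}$$
is analytic and bounded in the strip, since $F$ vanishes at the nodes and $|\Phi|\to1$ at infinity. Its modulus is $\lesssim\sigma^2$ on the edges, and hence everywhere by the Phragmén–Lindelöf principle. Thus $|F(z)|\lesssim\sigma^2|\Phi(z)|$ for $|z-b|\le1$, which gives the bound on $F(b)$.

For $|z-b|\le1/k$, the $j$th factor of $\Phi(z)$ has modulus at most $\tanh(|b-x_j|/4)+1/(2k)$. By (4), this is at most $1+1/k$ times the $j$th factor of $w(b)$. Hence $|\Phi(z)|\le e\,w(b)$, and Cauchy's estimates give the last assertion. ∎

Now take $\mathbf l,\tilde{\mathbf l}$ with $l_0=\tilde l_0$ and $h_{\mathbf x}(\mathbf l)=h_{\mathbf x}(\tilde{\mathbf l})$. Let $\delta(b)=C_0k^{C_0}w(b)$, with $C_0\ge1$ large enough that the last bound of Lemma 3 holds with right side $\delta(b)\sigma^2$. Define the open set $G=\{b:\delta(b)<1/(100k)\}$. Lemma 3 applies at every $b\in G$.

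*Step 1: matching the conditional means.* Fix $b\in G$, and write $\delta=\delta(b)$ and $\sigma^2=K''(b)$. By Lemma 3 and (3), $\sigma^2/2\le\tilde K''\le2\sigma^2$ on the interval $[b-1/(2k),b+1/(2k)]$. Since $|F'(b)|\le\delta\sigma^2$, there is a point $b'=T(b)$ with
$$\tilde K'(b')=K'(b),\qquad|b'-b|\le2\delta. \tag{6}$$
The map $T=(\tilde K')^{-1}\circ K'$ is smooth and strictly increasing on $G$. By (3) and Cauchy's estimate, $|K'''(z)|\le C\sigma^2$ for $|z-b|\le1/2$. Together with Lemma 3, this gives
$$|K''(b+it)-\tilde K''(b'+it)|\le C\delta\sigma^2\qquad\text{for }|t|\le1/(4k). \tag{7}$$
Since $T'(b)=K''(b)/\tilde K''(b')$, it follows that $|T'(b)-1|\le C\delta$.

The next two steps show that
$$d(P_b,\tilde P_{b'})\lesssim w(b) \tag{8}$$
for every $b\in G$ that is not a node.

*Step 2: the case $\sigma<20k^2$.* Put $r=e^b$, and let $\|\cdot\|$ be the sum of the absolute values of the coefficients of a polynomial in $z$. This norm is submultiplicative. By Lemma 2,
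$$\|Z^*(rz)-Z(rz)\|\le\|\Pi(rz)\|\,S(r)\le|Z^*(r)-Z(r)|\prod_j\coth(|b-x_j|/2).$$
We have $|Z^*(r)-Z(r)|\le\max\{Z^*(r),Z(r)\}\,|K^*(b)-K(b)|$. For nonzero vectors $\alpha,\beta$, we also have
$$\big\|\alpha/\|\alpha\|-\beta/\|\beta\|\big\|\le2\|\alpha-\beta\|/\max(\|\alpha\|,\|\beta\|).$$
Consequently, by Lemma 3 and (4),
$$d(P_b,P_b^*)\le|K^*(b)-K(b)|\prod_j\coth(|b-x_j|/2)\lesssim\sigma^2w(b).$$
The same argument applies to $\tilde P_b$, so $d(P_b,\tilde P_b)\lesssim\sigma^2w(b)\lesssim w(b)$.

Finally, $\sum_v|\partial_x\tilde P_x(v)|\le\tilde K''(x)^{1/2}$. Hence (6) gives $d(\tilde P_b,\tilde P_{b'})\le C\sigma\delta\lesssim w(b)$, and (8) follows.

*Step 3: the case $\sigma\ge20k^2$.* The characteristic functions of $P_b$ and $\tilde P_{b'}$ are $\exp\{K(b+it)-K(b)\}$ and $\exp\{\tilde K(b'+it)-\tilde K(b')\}$. Both laws are sums of independent Bernoulli variables with variance at least $\sigma^2/2$. Both characteristic functions therefore have modulus at most $\exp(-\sigma^2t^2/\pi^2)$ for $|t|\le\pi$.

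By (6) and (7), the exponents differ by at most $C\delta\sigma^2t^2$ for $|t|\le1/(4k)$. Use the inequality $|e^\alpha-e^\beta|\le|\alpha-\beta|\max(|e^\alpha|,|e^\beta|)$ in this range, and the modulus bound outside it. Fourier inversion gives
$$\max_v|P_b(v)-\tilde P_{b'}(v)|\le\frac C\sigma\Big\{\delta+\exp\Big(-\frac{\sigma^2}{32\pi^2k^2}\Big)\Big\}\le\frac C\sigma(\delta+e^{-k}).$$
The two laws have the same mean and have variances at most $2\sigma^2$. By Bernstein's inequality, each puts mass at most $2e^{-k}$ farther than $4k\sigma$ from that mean. Thus $d(P_b,\tilde P_{b'})\le Ck(\delta+e^{-k})$. Since $e^{-k}\le w(b)$, this proves (8).

*Step 4: integration over the intercept.* Let $J_b$ and $\tilde J_b$ be the laws of $(A_0,V)$ given $b$. Under each, $A_0$ is independent of $V$, and its success probability is the same 1-Lipschitz function of $b$. So (6) and (8) give $d(J_b,\tilde J_{T(b)})\lesssim w(b)$ for almost every $b\in G$.

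By a change of variables, $f_{\tilde{\mathbf l}}\ge\int_G\tilde J_{T(b)}\varphi(T(b))T'(b)\,db$ pointwise. Summing the positive part of $f_{\mathbf l}-f_{\tilde{\mathbf l}}$ gives
$$d(f_{\mathbf l},f_{\tilde{\mathbf l}})\le\int_{G^c}\varphi+\int_G\Big[\varphi(b)\,d(J_b,\tilde J_{T(b)})+\{\varphi(b)-\varphi(T(b))T'(b)\}_+\Big]db.$$
On $G^c$ we have $1\lesssim w$. On $G$, the last term is at most
$$\varphi(b)\big[\{Q(T(b))-Q(b)\}_++|T'(b)-1|\big]\le C\delta(b)\{1+|Q'(b)|\}\varphi(b),$$
by Step 1 and $Q''\le M$. The theorem now follows from Lemma 1. ∎

### Proof of Theorem 2

The use of the Borsuk–Ulam theorem to bound continuous summaries from below is classical (DeVore et al., 1989). Wagstaff et al. (2022) apply it to functions of sets. The polynomial in Step 1 is of the Bernstein–Szegő type (Szegő, 1975). We first work with exactly $n$ peers.

*Step 1: a central group.* Let $H(u)=\prod_{l=1}^n(1+ue^{-y_l/2})$, and define $R(z)=\sum_{v=0}^nc_vz^v$ by
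$$R(u^2)=\{H(u)^2+H(-u)^2\}/2 .$$
Then $c_0=1$ and every $c_v$ is positive. Taking $u=ie^{b/2}$ gives
$$R(-e^b)=\cos\Theta(b)\prod_l(1+e^{b-y_l}),\qquad\Theta(b)=2\sum_l\arctan e^{(b-y_l)/2}. \tag{9}$$
The function $\Theta$ increases from $0$ to $n\pi$. So $R$ has $n$ negative roots, and it is the polynomial $Z$ of some group. Let $P_b(v)=c_ve^{bv}/R(e^b)$ and $\mu(v)=\int P_b(v)\varphi(b)\,db$.

Define $b_1,\dots,b_{n-1}$ by $\Theta(b_i)=i\pi$. We have $\Theta(y_1-2\log n)\le2$ and, symmetrically, $\Theta(y_n+2\log n)\ge n\pi-2$. All the $b_i$ therefore lie in the interval in the theorem. Since $R(e^b)\le H(e^{b/2})^2$, equations (4) and (9) give
$$(-1)^iR(-e^{b_i})\ge w_{\mathbf y}(b_i)R(e^{b_i}). \tag{10}$$

*Step 2: a sphere of groups.* As a function of $b$, $\log\{P_b(v)\varphi(b)\}$ has second derivative at least $-(M+n/4)$. Integrating over the half-line from $b$ on which its linear term is nonnegative shows that
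$$P_b(v)\varphi(b)\le C_1n^{1/2}\mu(v)\qquad\text{for all }b,v, \tag{11}$$
where $C_1$ depends only on $M$.

Choose $v_0$ with $\mu(v_0)\ge1/(n+1)$. Let $\mathcal S$ be the set of $\theta\in\mathbb R^{n+1}$ such that $\theta_0=\theta_n=\theta_{v_0}=0$ and
$$\sum_v\mu(v)|\theta_v|=\rho,\qquad\text{where }\rho=\frac{\min_iw_{\mathbf y}(b_i)\varphi(b_i)}{2C_1n^{1/2}}.$$
This is the sphere of a norm on a space of dimension at least $n-2$.

For $\theta\in\mathcal S$, let $R_\theta(z)=\sum_vc_v(1+\theta_v)z^v$. By (11),
$$|R_\theta(-e^{b_i})-R(-e^{b_i})|\le R(e^{b_i})\sum_vP_{b_i}(v)|\theta_v|\le\tfrac12w_{\mathbf y}(b_i)R(e^{b_i}).$$
By (10), the sign of $R_\theta$ alternates along $0,-e^{b_1},\dots,-e^{b_{n-1}},-\infty$. Hence $R_\theta(z)=\prod_l\{1+o_l(\theta)z\}$ with distinct positive odds, which are continuous in $\theta$ when sorted. Both $R_\theta$ and $R_{-\theta}$ have positive coefficients, so $|\theta_v|<1$ for all $v$.

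*Step 3: antipodal groups are separated.* Let $\bar\theta(b)=\sum_vP_b(v)\theta_v$. The groups with polynomials $R_{\pm\theta}$ have conditional laws $P_b^\pm(v)=P_b(v)(1\pm\theta_v)/\{1\pm\bar\theta(b)\}$. Write $\mu^\pm$ for their marginal laws of $V$. For any set $I\subset\{0,\dots,n\}$,
$$P_b^+(I)-P_b^-(I)=P_b^+(I)P_b^-(I^c)-P_b^+(I^c)P_b^-(I).$$
It follows that
$$\mu^+(I)-\mu^-(I)=\int\frac{2\varphi(b)}{1-\bar\theta(b)^2}\sum_{v\in I,\,v'\notin I}P_b(v)P_b(v')(\theta_v-\theta_{v'})\,db. \tag{12}$$

Define
$$\Gamma(b)=\sum_{v,v'}P_b(v)P_b(v')|\theta_v-\theta_{v'}|,\qquad\bar\Gamma=\int\Gamma\varphi .$$
Some pair $(v,v')$ with $\theta_v\ge\theta_{v'}$ contributes at least $\bar\Gamma/(n+1)^2$ to $\bar\Gamma$. With $I=\{u:\theta_u\ge\theta_v\}$, every term in (12) is nonnegative. Keeping only that pair gives $d(\mu^+,\mu^-)\ge2\bar\Gamma/(n+1)^2$.

It remains to bound $\bar\Gamma$ from below. The derivative $\bar\theta'(b)$ is the covariance of $\theta_V$ and $V$ under $P_b$, so $|\bar\theta'(b)|\le n\Gamma(b)/2$. By (5) and Fubini's theorem,
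$$\int|\bar\theta(b)-\bar\theta(b_0)|\varphi(b)\,db\le C\int|\bar\theta'|\varphi\le Cn\bar\Gamma.$$
Also $\sum_vP_b(v)|\theta_v-\bar\theta(b)|\le\Gamma(b)$. Therefore $\sum_v\mu(v)|\theta_v-\bar\theta(b_0)|\le Cn\bar\Gamma$. The term $v=v_0$ gives $|\bar\theta(b_0)|\le Cn^2\bar\Gamma$, and so $\rho\le Cn^2\bar\Gamma$. We conclude that
$$d(\mu^+,\mu^-)\ge c\rho n^{-4}\qquad\text{for every }\theta\in\mathcal S. \tag{13}$$

*Step 4: conclusion.* Fix $l_0$. Give the first $n$ peers the covariates $\psi\log o_l(\theta)/(\psi'\psi)$, and give the other $m-n$ peers a fixed covariate with odds $\eta>0$. Then $h$ is a continuous function of $\theta\in\mathcal S$ with at most $n-3$ components. By the Borsuk–Ulam theorem, it takes the same value at some pair $\pm\theta$.

The probability that any of the other peers is treated tends to zero as $\eta\to0$, and it does not depend on $\theta$. Hence (13) gives $\Delta(h)\ge c\rho n^{-4}$. Lemma 1 completes the proof. ∎

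### Proof of Theorem 3

For large $\lambda$, let
$$\mathcal A(\lambda)=\frac2{\pi^2}\int(\lambda-Q)_+,\qquad k_\lambda=\lfloor\mathcal A(\lambda)\rfloor,$$
so that $k^*(\varepsilon)=\mathcal A(\Lambda)$. The function $Q$ grows at least linearly and at most quadratically. Hence $\{Q\le\lambda\}$ is an interval of length $O(\lambda)$, and $c\lambda^{3/2}\le\mathcal A(\lambda)\le C\lambda^2$. Define nodes by
$$\frac2{\pi^2}\int_{-\infty}^{x_j}(\lambda-Q)_+=j-\tfrac12,\qquad j=1,\dots,k_\lambda.$$

Let $g(u)=\log\{1+\operatorname{sech}(u/2)\}=2\log(1+e^{-|u|/2})-\log(1+e^{-|u|})$. From $\int_0^\infty\log(1+e^{-u})\,du=\pi^2/12$ we obtain $\int g=\pi^2/2$. The total variation of $g$ is $2\log2$. The number of nodes below any point $x$ is within 1 of $2\pi^{-2}\int_{-\infty}^x(\lambda-Q)_+$. Integration by parts therefore gives
$$\Big|-\log w_{\mathbf x}(b)-\frac2{\pi^2}\int g(u)\{\lambda-Q(b-u)\}_+\,du\Big|\le2\log2.$$
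Since $Q''\le M$, we have $(Q')^2\le2M\{Q-Q(b_0)\}$. Thus $(\lambda-Q)_+$ has Lipschitz constant $O(\lambda^{1/2})$. As $\int|u|g(u)\,du<\infty$, it follows that, uniformly in $b$,
$$w_{\mathbf x}(b)\varphi(b)=\exp\big[-\max\{\lambda,Q(b)\}+O(\lambda^{1/2})\big]. \tag{14}$$

*Upper bound.* On $\{Q\le\lambda\}$, the integral of $1+|Q'|$ is $O(\lambda)$. On the complement, the integral of $(1+|Q'|)\varphi$ is $O(e^{-\lambda})$, by (5) and direct integration of $|Q'|e^{-Q}$. Theorem 1 and (14) give
$$\mathcal B(h_{\mathbf x})\le\exp(-\lambda+C\lambda^{1/2}).$$
This is at most $\varepsilon$ for $\lambda=\Lambda+C'\Lambda^{1/2}$ with $C'$ large. Since $m$ nodes give zero bias, $k(\varepsilon,m)\le\min(m,k_\lambda)$ for this $\lambda$.

*Lower bound.* Let $n=\min(m,k_\lambda)$. The assertion is trivial if $n\le2$. Otherwise, let $\mathbf y$ consist of any $n$ of the nodes, so that $w_{\mathbf y}\ge w_{\mathbf x}$. Within distance $2\log n$ of the interval $\{Q\le\lambda\}$, we have $Q\le\lambda+C\lambda^{1/2}\log\lambda$. Theorem 2 and (14) show that every summary of dimension at most $n-3$ has
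$$\mathcal B(h)\ge\exp(-\lambda-C\lambda^{1/2}\log\lambda).$$
This exceeds $\varepsilon$ for $\lambda=\Lambda-C'\Lambda^{1/2}\log\Lambda$ with $C'$ large. Hence $k(\varepsilon,m)\ge\min(m,k_\lambda)-2$ for this $\lambda$.

*Comparison with $k^*$.* The derivative $\mathcal A'(\lambda)$ is $2/\pi^2$ times the length of $\{Q\le\lambda\}$. The area under the concave function $\lambda-Q$ on that interval is at least that of the inscribed triangle. So $\mathcal A'(\lambda)/\mathcal A(\lambda)\le2/\{\lambda-Q(b_0)\}$. For both choices of $\lambda$ above, it follows that $k_\lambda=k^*(\varepsilon)\{1+O(\Lambda^{-1/2}\log\Lambda)\}$. ∎

### Proof of Theorem 4

Let $n=k+1$, and let $R$ be the polynomial in (9) with every $y_l=0$. Its coefficients are $\binom{2n}{2v}$. Define
$$Z_0(z)=R\Big(\frac{1+z}2\Big),\qquad Z_\pm(z)=Z_0(z)\pm\frac12\Big(\frac{1-z}2\Big)^n.$$
At $(1+z)/2=-e^b$, equation (9) gives $Z_\pm=(1+e^b)^n\{\cos\Theta(b)\pm1/2\}$. Each of $Z_0,Z_+,Z_-$ therefore has $n$ real roots less than $-1$. Its leading coefficient is positive, so it is a positive multiple of the polynomial of a group of $n$ peers with every $p_l<1/2$.

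The polynomials $Z_\pm(z)/Z_0(1)$ equal $\prod_l\{1+p_l(z-1)\}$ for the two groups, and their difference is a multiple of $(z-1)^{k+1}$. The first $k$ elementary symmetric functions of the $p_l$ thus agree. By Newton's identities, so do the first $k$ power sums.

Write the coefficients of $Z_\pm$ as $c_v(1\pm\theta_v)$, where $c_v$ now denotes the coefficients of $Z_0$. Then $|\theta_v|<1$, the sign of $\theta_v$ is $(-1)^v$, and $|\theta_n|=1/2$. Let $P_b$ be the conditional law for $Z_0$, and apply the identity (12) with $I$ the set of even integers. All terms are nonnegative, and keeping the pair $\{n-1,n\}$ gives
$$d(\mu^+,\mu^-)\ge\int P_b(n)P_b(n-1)\varphi(b)\,db.$$

For the odds belonging to $Z_0$,
$$\sum_lo_l^{-1}=\frac{c_{n-1}}{c_n}=n+2\binom{2n}2=s.$$
Put $u=se^{-b}$. Then $P_b(n)=\prod_l(1+e^{-b}/o_l)^{-1}\ge e^{-u}$ and $P_b(n-1)=uP_b(n)$. When $\log s\le b\le1+\log s$, we have $e^{-1}\le u\le1$, so the product is at least $ue^{-2u}\ge e^{-2}$.

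Give the other $m-n$ peers the same odds in both groups, and let those odds tend to zero. This shows that
$$\Delta(h_k^{\rm mom})\ge e^{-2}\Pr(\log s\le b\le1+\log s).$$
The theorem follows from Lemma 1, since $2e^2<15$. ∎
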